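\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hall}{\mathsf{hall}}

\title{One Ignored Coordinate: A Short Proof that Agnostic Proper\\
Non-Hallucinating Learning is Impossible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model trained only on true statements can still produce false ones. Wu, Grama and Szpankowski proved that a proper learner cannot avoid this, even when it has just two models to choose from and one of them is safe relative to the data distribution. Their proof draws random hard instances and compares two mixtures in total variation using the birthday bound. We give a proof of a few lines with none of these steps. In an uncountable product space the learner's decision ignores some coordinate, and overwriting that coordinate produces the hard instance. The learner then fails with probability at least $\frac12$, which extends the original range $\delta\le\frac13$ to all $\delta<\frac12$. A variant that overwrites binary digits gives the same range for the original pair of models on the unit interval.
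\end{abstract}

\section{Introduction}

A generative model \emph{hallucinates} when it outputs something invalid. Errors in the training data are an obvious cause, so one might hope that clean data would at least let a learner tell a model that never hallucinates from one that always does. The no-free-lunch theorem of \citet[Theorem~1]{wu2024} refutes this hope. The purpose of this paper is to give a simpler proof of their theorem.

We work in their setup. A generative model is a distribution $p$ on an instance space $\X$, and the valid instances form a \emph{facts set} $\T\subset\X$. The \emph{hallucination rate} of $p$ is
\[
  \hall(p,\T)=p[\X\setminus\T].
\]
The training sample $\x^n=(\x_1,\dots,\x_n)$ is drawn i.i.d.\ from a \emph{demonstrator} $q$, which is called \emph{faithful} if $q[\T]=1$. A learning rule $\Phi$ maps samples to models. It is \emph{proper} for a hypothesis class $\cP$ if all its outputs lie in $\cP$. For $\cP=\{p_1,p_2\}$, the theorem comes down to the following question:
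\begin{quote}
\emph{Suppose that the learner favors $p_2$ on data from $\frac12p_1+\frac12p_2$. Can the second half of this mixture be moved onto a $p_2$-null set without changing the learner's preference?}
\end{quote}

Our contributions are the following.
\begin{itemize}
\item \textbf{A proof with no approximation.} We prove the full theorem (Theorem~\ref{thm:main}) by moving that half along one coordinate which the learner's decision ignores. The only tool is that an event in a product space depends on countably many coordinates (Fact~\ref{fact:ignore}). There is no error term to control, and the failure probability $\frac12$ that results is sharp.
\item \textbf{The same idea on the unit interval.} The theorem asserts that some hard class exists, and our proof uses this freedom to choose a convenient instance space. Theorem~\ref{thm:interval} shows that the method also applies to the particular class of \citet{wu2024}, at the cost of summing a geometric series. This is a supplement, and Theorem~\ref{thm:main} does not depend on it.
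\end{itemize}

\paragraph{Interpretation.} Think of an instance as a list of attributes. If nothing is assumed about the facts set, then truth may hinge on an attribute that the learner never consults.

\subsection{Related work}
The only earlier proof that we know is that of \citet{wu2024}. It replaces one half of the mixture by the uniform distribution on a random finite set of order $n^2$ points. Doing so for either half gives two priors on $(q,\T)$, and hence two mixture laws for the sample. A successful learner would separate these laws in total variation, whereas conditioning on the absence of repeated points and applying the birthday bound shows that they are close. This device is known as sample--resample in distribution-free inference \citep{barber2020,muller2025}. We keep two ideas of \citet{wu2024}: the demonstrator is an equal mixture of the good hypothesis and a distribution singular to the bad one, and the adversary plays against the learner's more frequent answer, as in their Example~1. The priors, the total variation comparison, the conditioning and the collision estimate are no longer needed.

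Our tools are classical. Fact~\ref{fact:ignore} is a textbook observation \citep[Section~36]{billingsley1995}, and Section~\ref{sec:interval} uses the principle, familiar from Hausdorff measures \citep{rogers1970}, that a convergent series tolerates slowly growing weights. Large domains have served other impossibility proofs. \citet{kim2021} use a point of an uncountable space that a black-box test almost surely never sees, and \citet{bendavid2026} apply the Erd\H{o}s--Rado theorem against deterministic proper learners from positive examples. For different obstacles to valid generation, see \citet{hanneke2018} on proper learning with invalidity queries and \citet{kalai2024} on calibrated models.

\section{Preliminaries}\label{sec:pre}
Fix any uncountable set $I$ with a distinguished element $0$. Let $\X=[0,1]^I$ with the product $\sigma$-algebra, and let $\lambda$ be the distribution under which the coordinates $\x(t)$, $t\in I$, are independent and uniform on $[0,1]$. We write $q^n$ for the law of $n$ independent draws from $q$.

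Facts sets and events are measurable. As in the original proof, the events $\{\Phi(\x^n)=p\}$ are assumed to have probabilities, and we allow completed measures for this purpose. (Appendix~\ref{sec:arbitrary} removes even this convention.)

We say that $E\subset\X^n$ \emph{ignores} $t\in I$ if changing the values $\x_1(t),\dots,\x_n(t)$ never changes whether $\x^n\in E$.

\begin{fact}\label{fact:ignore}
Every measurable $E\subset\X^n$ ignores all but countably many $t\in I$.
\end{fact}
\begin{proof}
The sets with this property are closed under complements and countable unions. They include the sets $\{\x^n:\x_j(t)\le a\}$, which generate the $\sigma$-algebra.
\end{proof}

\section{Impossibility Results}

The strength of the theorem comes from requiring the good hypothesis to be safe in the following sense, which refers only to the demonstrator.

\begin{definition}[Relative hallucination rate; \citealp{wu2024}]
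For $\epsilon\ge0$, let
\[
  \hall_\epsilon(p,q)=\sup\{p[A]: q[A]\le\epsilon\}.
\]
\end{definition}
If $q$ is faithful, then the choice $A=\X\setminus\T$ gives
\begin{equation}\label{eq:compare}
  \hall(p,\T)\le\hall_\epsilon(p,q).
\end{equation}

\subsection{The main theorem}

Theorem~1 of \citet{wu2024} is the statement below with ``at least $\frac12$'' weakened to ``greater than $\delta$'', for a given $\delta\le\frac13$.

\begin{theorem}[No free lunch for proper learners]\label{thm:main}
There is a class $\cP=\{p_1,p_2\}$ with the following property. For every proper learning rule $\Phi$ and every sample size $n$, some pair $(q,\T)$ satisfies, for all $0\le\epsilon<\frac12$:
\begin{enumerate}
\item $q$ is faithful to $\T$;
\item $\inf_{p\in\cP}\hall(p,\T)\le\inf_{p\in\cP}\hall_\epsilon(p,q)\le2\epsilon$;
\item $\hall_\epsilon(\Phi(\x^n),q)\ge\hall(\Phi(\x^n),\T)=1$ with probability at least $\frac12$ over $\x^n\sim q^n$.
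\end{enumerate}
\end{theorem}

\begin{proof}
Let $A_1=\{\x:\x(0)<\frac12\}$, $A_2=\X\setminus A_1$ and $p_i=\lambda[\,\cdot\mid A_i]$. The rule $\Phi$ has two possible outputs, so it is constant on a measurable set $E\subset\X^n$ with $\lambda^n[E]\ge\frac12$. Exchanging the indices if necessary, assume that $\Phi=p_2$ on $E$.

By Fact~\ref{fact:ignore}, $E$ ignores some $t\ne0$. Let $f:\X\to\X$ fix the points of $A_1$, and overwrite $\x(t)$ with $0$ when $\x\in A_2$. Define
\[
  q=\text{the law of $f(\x)$ for $\x\sim\lambda$},
  \qquad
  \T=A_1\cup\{\x:\x(t)=0\}.
\]
\begin{enumerate}
\item Since $f$ takes values in $\T$, we have $q[\T]=1$.
\item Since $f$ fixes $A_1$, every event $A$ has $q[A]\ge\lambda[A\cap A_1]=\frac12p_1[A]$. Hence $\hall_\epsilon(p_1,q)\le2\epsilon$.
\item Since $f$ changes only a coordinate that $E$ ignores, $q^n[E]=\lambda^n[E]\ge\frac12$. On $E$ the output is $p_2$. It has $\hall(p_2,\T)=1$, because $p_2[A_1]=0$ and $\x(t)$ is uniform under $p_2$.
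\end{enumerate}
The remaining inequalities are instances of \eqref{eq:compare}.
\end{proof}

The probability $\frac12$ cannot be raised for this class. Consider the rule that returns $p_i$ when $\x_1\in A_i$. Suppose that $(q,\T)$ satisfies conditions 1 and 2 and that, say, $\hall(p_2,\T)=1$. Then $\hall_\epsilon(p_1,q)\le2\epsilon<1$ for all $\epsilon<\frac12$, which forces $q[A_1]\ge\frac12$. So the rule returns the good hypothesis at least half of the time.

As in \citet[Corollary~1]{wu2024}, the theorem rules out an agnostic guarantee with any approximation factor $\alpha$.

\begin{corollary}
Let $\cP$ be as above, $\alpha\ge0$ and $\epsilon=1/(2\alpha+3)$. For every proper $\Phi$ and every $n$, there are a facts set $\T$ and a faithful $q$ such that, with probability at least $\frac12$,
\[
  \hall_\epsilon(\Phi(\x^n),q)-\alpha\inf_{p\in\cP}\hall_\epsilon(p,q)>\epsilon.
\]
The same holds with $\hall(\cdot,\T)$ in place of $\hall_\epsilon(\cdot,q)$.
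\end{corollary}
\begin{proof}
On the event in condition 3, both differences are at least $1-2\alpha\epsilon=3\epsilon$.
\end{proof}

\subsection{The unit interval case}\label{sec:interval}

A real number has only countably many binary digits, and a learner may use them all. Its decision is nevertheless almost unaffected when a sufficiently sparse sequence of digits is overwritten. In this subsection $\X=[0,1)$ and $\lambda$ is Lebesgue measure. We write $\x=\sum_{t\ge0}\x(t)2^{-t-1}$, using the binary expansion that does not end in all ones.

\begin{theorem}\label{thm:interval}
Let $p_1$ and $p_2$ be uniform on $A_1=[0,\frac12)$ and $A_2=[\frac12,1)$. For every $\delta<\frac12$, this class has the property in Theorem~\ref{thm:main}, with probability greater than $\delta$ in condition~3.
\end{theorem}

\begin{proof}
As before, assume that $\Phi=p_2$ on a Borel set $E$ with $\lambda^n[E]\ge\frac12$. Fix $\eta>0$ with $\frac12-2\eta>\delta$, and cover $\X^n\setminus E$ by a sequence of half-open dyadic cubes of total volume at most $\frac12+\eta$. The tails of this sum tend to zero. We can therefore cut the sequence into finite blocks whose unions $B_0,B_1,\dots$ satisfy
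\[
  \lambda^n[B_0]\le\tfrac12+\eta,
  \qquad
  \lambda^n[B_k]\le\eta\,2^{-(n+1)k}\quad(k\ge1).
\]
Each $B_k$ depends on finitely many digits. Choose $0<t_1<t_2<\cdots$ so that, for all $k\ge0$, $B_k$ depends only on digits in positions below $t_{k+1}$. Let $f$ fix $A_1$, and overwrite all the digits $\x(t_1),\x(t_2),\dots$ with $0$ when $\x\in A_2$. Let $q$ be the law of $f(\x)$ for $\x\sim\lambda$, and put
\[
  \T=A_1\cup\{\x:\x(t_k)=0\text{ for all }k\ge1\}.
\]
Again $q[\T]=1$, $q\ge\frac12p_1$ and $p_2[\T]=0$, so it remains to show that $q^n[E]>\delta$.

If $(f(\x_1),\dots,f(\x_n))\in B_k$, then $\x^n$ can be moved into $B_k$ by flipping a subset of its $nk$ digits in positions $t_1,\dots,t_k$. Each of these $2^{nk}$ flips preserves $\lambda^n$, so $q^n[B_k]\le2^{nk}\lambda^n[B_k]$. Thus
\[
  q^n[\X^n\setminus E]\le\tfrac12+\eta+\sum_{k\ge1}\eta\,2^{-k}=\tfrac12+2\eta<1-\delta.\qedhere
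\]
\end{proof}

\section{Conclusion and Discussion}
The impossibility theorem of \citet{wu2024} follows from a single change to the data, made in a coordinate that the learner ignores. Their hard demonstrators have finitely many atoms, whose number must be large compared with $n$ to keep repetitions rare. The demonstrator in Theorem~\ref{thm:main} almost surely repeats no point at any sample size, and there is no parameter to tune. Like the original, our proof uses continuous hypotheses and an unrestricted facts set. It is therefore consistent with their positive results for concept classes of finite VC-dimension, which we have not revisited.

\appendix
\section{Arbitrary Learning Rules}\label{sec:arbitrary}
One might suspect that Theorem~\ref{thm:main} holds only because measurability restricts the learner on a large space. We show here that, for large $I$, the same class defeats every function $\Phi$. The choice of $s$ and $t$ below is the classical free-set argument associated with Sierpi\'nski and Kuratowski.

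\begin{theorem}
If $I$ is larger than the continuum, then Theorem~\ref{thm:main} holds for every function $\Phi:\X^n\to\cP$, with outer probability in condition~3.
\end{theorem}

\begin{proof}
For $t\ne0$ and $i\in\{1,2\}$, let $f_{t,i}$ fix $A_i$ and overwrite $\x(t)$ with $0$ elsewhere. Let $q_{t,i}$ be its law under $\lambda$, and take the facts set $A_i\cup\{\x:\x(t)=0\}$. As in Theorem~\ref{thm:main}, conditions 1 and 2 hold, and $p_{3-i}$ has hallucination rate $1$.

Suppose that condition 3 fails for all these instances. Then there are measurable sets $F_{t,i}\subset\{\Phi=p_i\}$ with $q_{t,i}^n[F_{t,i}]>\frac12$. Fix $J\subset I\setminus\{0\}$ of the cardinality of the continuum. By Fact~\ref{fact:ignore} and $|I|>|J|$, some $t\ne0$ is ignored by every $F_{s,1}$ with $s\in J$. In turn, $F_{t,2}$ ignores some $s\in J$. Let $r$ be the law under $\lambda$ of $f_{t,2}\circ f_{s,1}=f_{s,1}\circ f_{t,2}$. Then
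\[
  r^n[F_{s,1}]=q_{s,1}^n[F_{s,1}]>\tfrac12
  \qquad\text{and}\qquad
  r^n[F_{t,2}]=q_{t,2}^n[F_{t,2}]>\tfrac12,
\]
which is impossible because the two sets are disjoint.
\end{proof}

\end{document}
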